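\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bS}{\mathbb S}
\newcommand{\DD}{\mathbb D}
\newcommand{\GG}{\mathbb G}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bL}{\mathbb L}
\newcommand{\II}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\hC}{\widehat C_n}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Bernstein Tests of Copula Symmetry with Finite-Sample Level, and When They Recover the Known-Margin Randomization Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
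\maketitle

\begin{abstract}
For independent, identically distributed pairs with continuous margins, the three Bernstein symmetry statistics of Lyu and Belalia are given rank-based P-values that are valid for every sample size $n$, every order $m$ and every symmetric copula. They are compared with the randomization P-value that would be available if the margins were known, ties being broken by a vanishing random perturbation. For $m\to\infty$, that P-value can be recovered from the data, uniformly over the null hypothesis, if and only if $m/\sqrt n\to\infty$. In that case the new P-values recover it, and so does an inexpensive approximation to them. These results require no smoothness of the copula. For a fixed copula with continuous first-order partial derivatives, any $m\to\infty$ gives the nominal level in the limit and no loss of local power.
\end{abstract}

\section{Introduction}

Many copula families in common use are symmetric, so symmetry is often tested before a model is fitted. Let $(X,Y)$ have continuous margins $F_X,F_Y$ and copula $C$. The hypotheses are
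\[
\mathscr H_0:\ C(u,v)=C(v,u)\ \text{for all }(u,v)\in[0,1]^2
\qquad\text{versus}\qquad
\mathscr H_1:\ \mathscr H_0\ \text{is false}.
\]
\citet{GNQ} introduced three statistics based on the empirical copula, and \citet{HS} extended them to higher dimensions. \citet{KST} used the empirical beta copula. \citet{LB} used the empirical Bernstein copula of order $m=cn^\nu$. They obtained the null limits for $\nu\ge1$ under continuity of the first-order partial derivatives of $C$, and for $\nu>3/4$ under additional conditions on the second-order derivatives. Their Theorem~4 and Corollary~1, which justify multiplier P-values, need both sets of conditions and $3/4<\nu<1$.

With known margins, an exact test is obtained by exchanging $F_X(X_i)$ and $F_Y(Y_i)$ at random \citep{Hollander,Romano}. The closest earlier work is that of \citet{BS}. They point out that this test is infeasible when the margins are unknown, and give a rank-based substitute that is asymptotically valid when $C$ has continuous partial derivatives. Less smoothness is needed in two related works. \citet{BSV} validate bootstraps of the empirical copula process, in a weaker topology, when the derivatives are continuous almost everywhere. \citet{BG} test symmetry with pattern frequencies and need no derivatives. All these guarantees are asymptotic.

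In this work the statistics of \citet{LB} are kept and their calibration is changed. The results are as follows.
\begin{enumerate}
\item A rank-based P-value is constructed that is valid for all $n$, all $m$ and all symmetric $C$ (Theorem~\ref{thm:valid}).
\item If $m/\sqrt n\to\infty$, this P-value is asymptotically equal to the known-margin P-value, uniformly over all symmetric copulas and with an explicit rate (Theorem~\ref{thm:main}). A vanishing random tie-break is used in both P-values. The range includes every $\nu>1/2$, the empirical beta copula and the unsmoothed statistics.
\item If $m\to\infty$ but $m/\sqrt n\not\to\infty$, no function of the data has this property (Theorem~\ref{thm:lower}).
\item For a fixed copula with continuous first-order derivatives, the conclusions of Theorem~4 and Corollary~1 of \citet{LB} hold for the new replicates whenever $m\to\infty$, and with a modified limit for fixed $m$ (Theorem~\ref{thm:smooth}).
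\end{enumerate}

The only information missing from the ranks is how the two transformed samples interleave. The P-value is maximized over a confidence set for this interleaving. This general device is due to \citet{BB}; see also \citet{Dufour}. The main step here is to show that all members of the confidence set give nearly the same replicates, however irregular the copula is.

Section~\ref{sec:stat} recalls the statistics. Section~\ref{sec:rand} constructs the P-values and states the main results. Power and computation are treated in Section~\ref{sec:finite}, and limitations in Section~\ref{sec:final}. The longer proofs are in the Appendix.

\section{Testing procedures based on the empirical Bernstein copula}\label{sec:stat}

\subsection{Description of the test statistics}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Put $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$, and let $\hU_i,\hV_i$ be the ranks divided by $n$. The empirical copula is
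\[
\hC(u,v)=\frac1n\sum_{i=1}^n\II(\hU_i\le u,\hV_i\le v),\qquad (u,v)\in\mathbb R^2 .
\]
For a function $f$ on $[0,1]^2$, write $f^\top(u,v)=f(v,u)$, $\cA f=f-f^\top$ and
\[
B_mf(u,v)=\sum_{k,l=0}^m f(k/m,l/m)P_{m,k}(u)P_{m,l}(v),\qquad P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}.
\]
The value $m=\infty$ is allowed, with $B_\infty f=f$. The supremum and Lebesgue $L^2$ norms on $[0,1]^2$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $|z|=|z_1|+|z_2|$ for $z\in\mathbb R^2$. The letter $K$ denotes absolute constants that may change from line to line.

Set $\bS_n=\sqrt n\,\cA\hC$ and $\bS_{n,m}=B_m\bS_n$. The statistics of \citet{LB} are given by
\[
nR_{n,m}=\|\bS_{n,m}\|_2^2,\qquad
nS_{n,m}=\frac1n\sum_{i=1}^n\bS_{n,m}^2(\hU_i,\hV_i),\qquad
\sqrt n\,T_{n,m}=\|\bS_{n,m}\|_\infty .
\]
The order $m=n$ corresponds to the empirical beta copula of \citet{SST}, and $m=\infty$ gives the statistics of \citet{GNQ}. Throughout, $W$ is any one of $(nR_{n,m})^{1/2}$, $(nS_{n,m})^{1/2}$ and $\sqrt n\,T_{n,m}$. These are called cases R, S and T. Results hold in all three cases unless stated otherwise.

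\subsection{Asymptotic behaviour of the test statistics}

The following condition is not used in Theorems~\ref{thm:valid}--\ref{thm:lower}.

\begin{assumption}\label{ass}
The partial derivatives $\dot C_1$ and $\dot C_2$ exist and are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$, respectively.
\end{assumption}

Extend the derivatives by zero and put $Lf(u,v)=f(u,v)-\dot C_1(u,v)f(u,1)-\dot C_2(u,v)f(1,v)$. Let $I_i(u,v)=\II(U_i\le u,V_i\le v)$ and $\GG_n=n^{-1/2}\sum_i(I_i-C)$. Under Assumption~\ref{ass}, \citet[Proposition~3.1]{Segers} shows that $\|\sqrt n(\hC-C)-L\GG_n\|_\infty=o_P(1)$, and that $L\GG_n$ converges weakly to a continuous centred Gaussian process. His version of the empirical copula differs from $\hC$ by at most $2/n$.

If $C$ is also symmetric, then $L$ commutes with $\cA$, so that
\begin{equation}\label{eq:lin}
\Big\|\bS_n-n^{-1/2}\sum_{i=1}^nf_i\Big\|_\infty=o_P(1),\qquad f_i=L\cA I_i .
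\end{equation}
Hence $\bS_n\rightsquigarrow\bS_C$ in $\ell^\infty([0,1]^2)$, where $\bS_C$ is continuous, centred and Gaussian, with the covariance of $f_1$. The Bernstein bias of a symmetric copula is symmetric and cancels in $\bS_{n,m}$. The null limit therefore needs no growth condition on $m$.

\begin{prop}\label{prop:limit}
Let $C$ be symmetric and satisfy Assumption~\ref{ass}, and let $m\to m_\infty\in\mathbb N\cup\{\infty\}$. Then $\bS_{n,m}\rightsquigarrow B_{m_\infty}\bS_C$ and $W\rightsquigarrow\bL$, where $\bL$ is the $L^2(du\,dv)$, $L^2(dC)$ or supremum norm of $B_{m_\infty}\bS_C$ in cases R, S and T, respectively. Either $\bL=0$ almost surely, or its distribution function $\Psi$ is continuous. If $m_\infty=\infty$, then $\Psi$ is continuous.
\end{prop}

The proof is given in Appendix~\ref{app:limit}.

\section{Randomization with unknown margins}\label{sec:rand}

\subsection{A P-value that is valid in finite samples}

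Let $\cI=\{0,1/n,\dots,1\}$. A \emph{path} $\gamma$ is a sequence of $2n+1$ points of $\cI^2$ from $(0,0)$ to $(1,1)$ in which each step raises one coordinate by $1/n$. A path merges the two ordered samples into one list. A step in the first coordinate appends the next smallest $X$, and a step in the second appends the next smallest $Y$.

Let $x_i,y_i\in\{1,\dots,2n\}$ be the positions of $X_i,Y_i$ in this list. For $\eps\in\{-1,1\}^n$, exchange $x_i$ and $y_i$ whenever $\eps_i=-1$. Denote by $\bS_\gamma^\eps$ and $W_\gamma(\eps)$ the process $\bS_n$ and the statistic $W$ computed from the resulting pairs.

Let $\eps^{(1)},\dots,\eps^{(H)}$ be uniform on $\{-1,1\}^n$ and $\vartheta_0,\dots,\vartheta_H$ uniform on $[0,1]$, all independent of each other and of the data. Fix $\kappa\in[0,1]$. For any function $w$ of the signs, which may depend on the data, define
\[
\pi[w]=\frac1{H+1}\Big[1+\sum_{h=1}^H\II\big\{w(\eps^{(h)})+\kappa\vartheta_h\ge W+\kappa\vartheta_0\big\}\Big].
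\]
The terms $\kappa\vartheta_h$ break ties and near ties. They matter for degenerate copulas such as $\min(u,v)$, under which $W=0$.

The \emph{true path} $\gamma_0$ lists $U_1,V_1,\dots,U_n,V_n$ in increasing order. Almost surely the only possible ties are of the form $U_i=V_i$, and these are broken by fair coins. The known-margin P-value is
\[
\pi^\circ=\pi[W_{\gamma_0}].
\]
Under $\mathscr H_0$, given the unordered pairs $\{x_i,y_i\}$ of the true list, their orientations are independent fair coins. Therefore $W,W_{\gamma_0}(\eps^{(1)}),\dots,W_{\gamma_0}(\eps^{(H)})$ are conditionally independent and identically distributed. It follows that $\PP(\pi^\circ\le\alpha)\le\alpha$ for $\alpha\in[0,1]$, and that $(H+1)\pi^\circ$ is uniform on $\{1,\dots,H+1\}$ if $\kappa>0$. This is the classical randomization argument \citep{HG}.

To construct a confidence set for $\gamma_0$, fix $\beta\in(0,1)$ and put
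\[
\omega=1+\sqrt{2\log(8/\beta)},\qquad \lambda=\sqrt{2\log\{2(2n+1)^3/\beta\}},
\]
\[
A(p,q)=\sqrt n\,\{\hC(p_1,q_2)-\hC(q_1,p_2)\},\qquad p,q\in\cI^2 .
\]
A subset of $\cI^2$ containing $(1,1)$ is \emph{admissible} if all its points $p,p',q$ satisfy
\begin{equation}\label{eq:adm}
\sqrt n\,|p_1-p_2|\le\omega,\qquad |A(p,q)-A(p',q)|\le\lambda|p-p'|^{1/2}.
\end{equation}
The first inequality keeps a path near the diagonal. The second asks the merged sample to look symmetric in every strip, however narrow. Let $\Gamma$ be the set of admissible paths, and define
\[
\bar\pi=\beta+\max_{\gamma\in\Gamma}\pi[W_\gamma],\qquad \max\emptyset=0 .
\]
This P-value depends on the data only through the ranks.

\begin{thm}\label{thm:valid}
Let $n,H\ge1$, $m\in\mathbb N\cup\{\infty\}$, $\beta\in(0,1)$ and $\kappa\in[0,1]$. For every symmetric copula, $\PP(\gamma_0\notin\Gamma)\le\beta$ and
\[
\PP(\bar\pi\le\alpha)\le\alpha\qquad\text{for all }\alpha\in[0,1].
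\]
\end{thm}

\begin{proof}
Along $\gamma_0$, the difference $|p_1-p_2|$ exceeds the uniform distance between the empirical distribution functions of the $U_i$ and of the $V_i$ by at most $1/n$. By \citet{Massart}, each of these functions is farther than $t/\sqrt n$ from the uniform distribution function with probability at most $2e^{-2t^2}$. Taking $t=(\omega-1)/2$ shows that the first condition in \eqref{eq:adm} fails with probability at most $\beta/2$.

Let $p,p',q$ be the points of $\gamma_0$ reached after $j$, $j'$ and $l$ steps, with $j<j'$. Then
\[
A(p',q)-A(p,q)=n^{-1/2}\sum_{i=1}^n\big\{\II(j<x_i\le j',\,y_i\le l)-\II(j<y_i\le j',\,x_i\le l)\big\}.
\]
Each summand lies in $\{-1,0,1\}$ and changes sign with the orientation of its pair. At most $j'-j=n|p-p'|$ summands are nonzero. By Hoeffding's inequality, given the unordered pairs, the second condition fails for this triple with probability at most $2e^{-\lambda^2/2}$. There are at most $(2n+1)^3/2$ triples, which contribute at most $\beta/2$ in total.

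If $\gamma_0\in\Gamma$, then $\bar\pi\ge\beta+\pi^\circ$. Thus $\PP(\bar\pi\le\alpha)\le\beta+(\alpha-\beta)$ for $\alpha\ge\beta$. For $\alpha<\beta$ the probability is zero.
\end{proof}

\subsection{Recovery of the known-margin test}

The replicates $W_\gamma$ will be compared with one that involves no path. For a sign vector $\eps$ and $u,v\in\mathbb R$, set
\[
\DD(u,v)=n^{-1/2}\sum_{i=1}^n\eps_i\II(\hU_i\le u,\hV_i\le v),\qquad
d(u)=\frac{\DD(u,1)-\DD(1,u)}{2\sqrt n},
\]
\begin{equation}\label{eq:star}
\bS_*^\eps(u,v)=\cA\DD(u,v)+\sqrt n\,\Big\{\hC\big(u-d(u),v+d(v)\big)-\hC\big(u+d(u),v-d(v)\big)\Big\}.
\end{equation}
Finite differences of $\hC$ at scale $n^{-1/2}$ were used by \citet{RS} to estimate derivatives, and derivative-free multiplier schemes appear in \citet{BD}. In \eqref{eq:star} the difference is taken over the random displacement itself.

Define $W_*(\eps)$ in cases R, S and T, respectively, as
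\[
\|B_m\bS_*^\eps\|_2,\qquad
\Big\{\frac1n\sum_{i=1}^n(B_m\bS_*^\eps)^2(z_i)\Big\}^{1/2},\qquad
\|B_m\bS_*^\eps\|_\infty,
\]
where $z_i=(\hU_i+\eps_id(\hU_i),\,\hV_i-\eps_id(\hV_i))$. These points lie in $[0,1]^2$, because $|d(u)|\le\min(u,1-u)$ for $u\in\cI$. Put $\pi^*=\pi[W_*]$ and
\[
\rho=\lambda^2n^{-1/4},\qquad
\eta=\frac{\lambda^2}{\min(m,n)^{1/4}}+\Big(\frac{\omega\sqrt n}{m}\Big)^{1/2}.
\]
The next result holds for every configuration of ranks and makes no reference to $C$.

\begin{prop}\label{prop:key}
There are absolute constants $c_0,K>0$ with the following property. Fix the ranks and suppose that $\rho\le c_0$. There is a set $\cE$ of sign vectors, of probability at least $1-\beta$, such that for all $\eps\in\cE$ and all $\gamma\in\Gamma$,
\[
\|\bS_\gamma^\eps-\bS_*^\eps\circ\tau_\gamma\|_\infty\le K\rho,\qquad |W_\gamma(\eps)-W_*(\eps)|\le K\eta .
\]
Here $\tau_\gamma$ is a homeomorphism of $[0,1]^2$ that moves no point by more than $\omega/\sqrt n$.
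\end{prop}

The proof is given in Appendix~\ref{app:key}. Different admissible paths may give very different processes. These processes are, however, nearly local translates of each other, and the statistics are insensitive to such translations when $\eta$ is small.

\begin{thm}\label{thm:main}
There is an absolute constant $K$ such that, for all $n,m,H,\beta$ as in Theorem~\ref{thm:valid}, all $\kappa\in(0,1]$ and every symmetric copula,
\[
\EE|\bar\pi-\pi^\circ|+\EE|\pi^*-\pi^\circ|\le\Delta:=K(\beta+\eta/\kappa).
\]
Consequently, for all $\alpha\in[0,1]$,
\[
\alpha-\frac1{H+1}-2\sqrt\Delta\ \le\ \PP(\bar\pi\le\alpha)\ \le\ \alpha .
\]
For $\pi^*$ the same lower bound holds, and the upper bound is $\alpha+2\sqrt\Delta$.
\end{thm}

\begin{proof}
If $\rho>c_0$, then $\eta/\kappa>c_0$ and the first claim holds for a large enough $K$. Otherwise, call $h$ \emph{doubtful} if $\eps^{(h)}\notin\cE$ or
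\[
|W_*(\eps^{(h)})+\kappa\vartheta_h-W-\kappa\vartheta_0|\le K\eta,
\]
with $K$ from Proposition~\ref{prop:key}. Integrating over $\vartheta_h$ shows that $h$ is doubtful with probability at most $\beta+2K\eta/\kappa$. For any other $h$, the $h$th indicator is the same in $\pi^*$ and in every $\pi[W_\gamma]$ with $\gamma\in\Gamma$.

On the event $\gamma_0\in\Gamma$, the numbers $\bar\pi-\beta$, $\pi^*$ and $\pi^\circ$ therefore differ by at most the proportion of doubtful indices. The complementary event has probability at most $\beta$, which proves the first claim. By Markov's inequality, each of $|\bar\pi-\pi^\circ|$ and $|\pi^*-\pi^\circ|$ exceeds $\sqrt\Delta$ with probability at most $\sqrt\Delta$. The other claims now follow from the uniformity of $(H+1)\pi^\circ$ and Theorem~\ref{thm:valid}.
\end{proof}

The bound can tend to zero only if $m/\sqrt n\to\infty$. The next theorem shows that no method avoids this restriction.

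\begin{thm}\label{thm:lower}
Let $m\to\infty$ with $\liminf m/\sqrt n<\infty$. Let $\kappa=\kappa_n\to0$, where $\kappa_n=0$ is allowed, and let $H=H_n\ge1$ be arbitrary. For any measurable functions $\widehat\pi_n$ of the sample, the signs and $\vartheta_0,\dots,\vartheta_H$,
\[
\limsup_{n\to\infty}\ \sup_{\mathscr H_0}\ \EE|\widehat\pi_n-\pi^\circ|>0 .
\]
The supremum is over all distributions with continuous margins and a symmetric copula.
\end{thm}

The proof is given in Appendix~\ref{app:lower}.

\begin{corollary}
Let $m\to\infty$ and let $H=H_n\ge1$. There exist $\kappa_n\to0$ and functions $\widehat\pi_n$ as above with $\sup_{\mathscr H_0}\EE|\widehat\pi_n-\pi^\circ|\to0$ if and only if $m/\sqrt n\to\infty$. In that case both $\bar\pi$ and $\pi^*$ have this property when, for large $n$,
\[
\beta=\max(1/n,\sqrt n/m),\qquad \kappa=\sqrt\eta .
\]
If also $H\to\infty$, their rejection probabilities at level $\alpha$ tend to $\alpha$ uniformly over $\mathscr H_0$.
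\end{corollary}

\begin{proof}
Suppose that $m/\sqrt n\to\infty$. The stated $\beta$ gives $\lambda^2=O(\log n)$ and $\omega\sqrt n/m\le\omega\beta\to0$. Hence $\eta\to0$ and $\Delta\to0$. Necessity is Theorem~\ref{thm:lower}.
\end{proof}

For a fixed smooth copula, neither the restriction on $m$ nor the tie-break is needed.

\begin{thm}\label{thm:smooth}
Let $C$ be symmetric and satisfy Assumption~\ref{ass}, and let $m\to m_\infty\in\mathbb N\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] For fixed $H$, the vectors
\[
\big(\bS_{n,m},B_m\bS_*^{\eps^{(1)}},\dots,B_m\bS_*^{\eps^{(H)}}\big)
\quad\text{and}\quad
\big(W,W_*(\eps^{(1)}),\dots,W_*(\eps^{(H)})\big)
\]
converge weakly to $H+1$ independent copies of $B_{m_\infty}\bS_C$ and of $\bL$, respectively.
\item[(ii)] Suppose that $\Psi$ is continuous, as it is when $m_\infty=\infty$. If $H\to\infty$, $0\le\kappa\to0$ and $1/n\le\beta\to0$, then $\bar\pi$ and $\pi^*$ both equal $1-\Psi(W)+o_P(1)$. This remains true under every sequence of alternatives contiguous to this null distribution.
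\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:smooth}. In the setting of (ii), the new tests have the same limiting local power as the test that uses the true asymptotic critical value.

\section{Finite sample performance}\label{sec:finite}

\subsection{Power}

\begin{prop}\label{prop:power}
Let $C$ be any copula, $\alpha\in(0,1)$ and $\beta+1/(H+1)\le\alpha/2$. Put $\theta=\|\cA C\|_2$ in case R and $\theta=\|\cA C\|_\infty$ in case T. If $\theta>2/\sqrt m$, then
\[
\max\{\PP(\bar\pi>\alpha),\PP(\pi^*>\alpha)\}\le\frac{K}{\alpha\sqrt n\,(\theta-2/\sqrt m)} .
\]
In case S, both tests are consistent against any fixed $C$ with $\int(\cA C)^2\,dC>0$, provided that $m\to\infty$.
\end{prop}

The proof is given in Appendix~\ref{app:power}. For $m\ge n$, cases R and T thus detect every asymmetry whose norm is a large multiple of $n^{-1/2}$. This order cannot be improved. Indeed, if $t=o(n^{-1/2})$, a sample from the copula density $1+t\sin(2\pi u)\sin(4\pi v)$ has chi-square divergence $(1+t^2/4)^n-1\to0$ from a sample under independence.

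\subsection{Computation}

The P-value $\pi^*$ needs only $\hC$, $\DD$ and the kind of integration or maximization already required for $W$. In contrast, $\bar\pi$ is a maximum over a set that may be exponentially large. It can be relaxed without losing validity.

\begin{prop}\label{prop:comp}
The P-value $\pi^+$ defined in Appendix~\ref{app:comp} replaces the maximum over paths by a search through at most $(n+1)^8$ quadruples of lattice points per replicate. It satisfies $\pi^+\ge\bar\pi$, so it is valid in the sense of Theorem~\ref{thm:valid}. Under the assumptions of Theorem~\ref{thm:smooth}(ii), its conclusion also holds for $\pi^+$.
\end{prop}

\section{Final remarks}\label{sec:final}

The Bernstein symmetry statistics admit finite-sample valid P-values under every symmetric copula. Among diverging orders, $m/\sqrt n\to\infty$ is exactly the condition under which the known-margin test can be recovered uniformly.

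The results concern new replicates and say nothing further about the multiplier replicates of \citet{LB}. Theorem~\ref{thm:lower} concerns recovery of $\pi^\circ$, and does not exclude other good tests at smaller orders. No efficient algorithm is given for $\bar\pi$ itself, and uniform recovery is not proved for $\pi^+$. Finally, the constant in Theorem~\ref{thm:main} has not been evaluated and no simulations were run, so the conservativeness of $\bar\pi$ at moderate sample sizes remains to be studied.

\appendix

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

The operator $B_m$ is a contraction for $\|\cdot\|_\infty$, and $B_mf\to B_{m_\infty}f$ uniformly for continuous $f$. Thus $B_mg_n\to B_{m_\infty}f$ uniformly whenever $g_n\to f$ uniformly and $f$ is continuous. Also, $\hC\to C$ uniformly in probability. Both limits follow from \eqref{eq:lin} and the extended continuous mapping theorem \citep[Theorem~1.11.1]{VW}.

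The following fact is used here and in Appendix~\ref{app:lower}.
\begin{quote}
(G) A continuous seminorm of a centred Gaussian element of a separable Banach space is either almost surely zero, or has a continuous distribution function that is strictly increasing on $[0,\infty)$.
\end{quote}
Indeed, a centred Gaussian law is log-concave and its support is a linear space \citep{Bogachev}. A seminorm that does not vanish on the support takes every nonnegative value there. Its distribution function is then strictly increasing, positive and log-concave on $(0,\infty)$, hence continuous there. There is no atom at zero, because some continuous linear functional of positive variance vanishes on the kernel of the seminorm.

It remains to exclude $\bL=0$ when $m_\infty=\infty$. For $0<u<v<1$, one has $f_1(u,v)=1-\dot C_1(u,v)$ on the event $\{U_1\le u<V_1\le v\}$. Hence
\begin{equation}\label{eq:var}
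\operatorname{Var}\bS_C(u,v)\ge\{1-\dot C_1(u,v)\}^2\int_0^u\{\dot C_1(x,v)-\dot C_1(x,u)\}\,dx .
\end{equation}
By Assumption~\ref{ass}, $\dot C_1(u,\cdot)$ is a continuous conditional distribution function of $V_1$ given $U_1=u$. So $\PP(U_1=V_1)=0$, and symmetry gives $\PP(U_1<V_1)=1/2$. Moreover, $\dot C_1(U_1,V_1)$ is uniform given $U_1$. Almost surely on $\{U_1<V_1\}$, therefore,
\[
\dot C_1(U_1,U_1)<\dot C_1(U_1,V_1)<1 .
\]
At such points the right side of \eqref{eq:var} is positive, by continuity of the nonnegative integrand. The set where it is positive is open and has positive $C$-measure, so it also has positive Lebesgue measure. Thus $\EE\bL^2>0$ in all three cases. \qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

The superscript $\eps$ is omitted, and constants in $O(\cdot)$ are absolute. Note that $\lambda\ge1$ and $\omega\le2\lambda$.

\paragraph{Step 1: exact formulas.}
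For $p,q\in\cI^2$, define
\[
2J(p,q)=\hC(p_1,q_2)+\hC(q_1,p_2)+n^{-1/2}\{\DD(p_1,q_2)-\DD(q_1,p_2)\}.
\]
Put $N_1(p)=J(p,(1,1))$ and $N_2(p)=J((1,1),p)$. Then
\begin{equation}\label{eq:N}
N_1(p)=\frac{p_1+p_2}2+\frac{\DD(p_1,1)-\DD(1,p_2)}{2\sqrt n},\qquad N_2(p)=p_1+p_2-N_1(p).
\end{equation}
Observation $i$ contributes $\II(\hU_i\le p_1,\hV_i\le q_2)$ to $nJ(p,q)$ if $\eps_i=1$, and $\II(\hV_i\le p_2,\hU_i\le q_1)$ otherwise. For $p,q$ on a path $\gamma$, the number $nJ(p,q)$ therefore counts the pairs that, after the exchanges, have first entry at most $n|p|$ and second entry at most $n|q|$. So $J(p,q)$ is the empirical copula of these pairs at $(N_1(p),N_2(q))$.

Along $\gamma$, both $N_1$ and $N_2$ take every value in $\cI$. For $u,v\in\cI$, choose $p,q,p',q'\in\gamma$ with
\begin{equation}\label{eq:quad}
N_1(p)=N_2(q)=u,\qquad N_1(p')=N_2(q')=v .
\end{equation}
Then $\bS_\gamma(u,v)=\sqrt n\{J(p,q')-J(p',q)\}$, that is,
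\begin{align}
2\bS_\gamma(u,v)={}&\sqrt n\{\hC(p_1,q_2')-\hC(q_1,p_2')\}+\sqrt n\{\hC(q_1',p_2)-\hC(p_1',q_2)\}\notag\\
&+\DD(p_1,q_2')+\DD(q_1,p_2')-\DD(q_1',p_2)-\DD(p_1',q_2).\label{eq:exact}
\end{align}

\paragraph{Step 2: the set $\cE$.}
Let $\cE$ consist of the signs for which $|\DD(z)-\DD(z')|\le\lambda|z-z'|^{1/2}$ whenever $z,z'\in\cI^2$ differ in exactly one coordinate. Each such increment involves at most $n|z-z'|$ signs, and there are at most $(n+1)^3$ increments. Hoeffding's inequality gives $\PP(\cE^c)\le2(n+1)^3e^{-\lambda^2/2}\le\beta$.

From now on $\eps\in\cE$. Then $\|\DD\|_\infty\le\lambda$ and, for all $z,z'\in\mathbb R^2$,
\begin{equation}\label{eq:mod}
|\DD(z)-\DD(z')|\le2\lambda(|z-z'|+1/n)^{1/2},\qquad |\hC(z)-\hC(z')|\le|z-z'|+2/n .
\end{equation}
Since $\lambda\sqrt t\le\sqrt n\,t+\lambda^2/\sqrt n$ for $t\ge0$, the function $f=\bS_*$ satisfies
\begin{equation}\label{eq:lip}
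\|f\|_\infty\le K\lambda,\qquad |f(z)-f(z')|\le K(\sqrt n\,|z-z'|+\rho).
\end{equation}

For finite $m$, let $\xi$ and $\zeta$ be the empirical distribution functions of two independent auxiliary uniform samples of size $m$. Then
\begin{equation}\label{eq:bern}
B_mf(u,v)=\EE f(\xi(u),\zeta(v)),
\end{equation}
where the expectation is over $\xi,\zeta$ only. As $\EE|\xi(u)-\xi(u')|=|u-u'|$, the bounds \eqref{eq:lip} also hold on $[0,1]^2$ for $f=B_m\bS_*$.

\paragraph{Step 3: the map $\tau_\gamma$.}
Let $\gamma\in\Gamma$. Write its points as $(t+a_0(t),t-a_0(t))$ for $t=0,1/(2n),\dots,1$, and interpolate $a_0$ linearly. Since $A(p,(1,1))=\sqrt n(p_1-p_2)$, condition \eqref{eq:adm} gives
\begin{equation}\label{eq:a}
|a_0(t)|\le\frac{\omega}{2\sqrt n},\qquad |a_0(t)-a_0(t')|\le K\lambda\Big(\frac{|t-t'|}{n}\Big)^{1/2}.
\end{equation}
Here it is used that linear interpolation multiplies a H\"older constant by at most three.

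Let $a$ be the linear interpolant of $a_0$ at the multiples of $1/\lceil\sqrt n\rceil$. It also satisfies \eqref{eq:a}, and
\[
a(0)=a(1)=0,\qquad |a-a_0|\le K\lambda n^{-3/4},\qquad |a'|\le K\lambda n^{-1/4}.
\]
Choose $c_0$ so small that $\rho\le c_0$ forces $|a'|\le1/2$. Then
\[
\tau(u,v)=\tau_\gamma(u,v)=(u+a(u),\,v-a(v))
\]
is a bi-Lipschitz bijection of $[0,1]^2$ with Jacobian $1+O(\lambda n^{-1/4})$. It moves no point by more than $\omega/\sqrt n$.

\paragraph{Step 4: comparison of the processes.}
Write $\approx$ for equality up to $O(\rho/\sqrt n)$. Let $p\in\gamma$ and $t=(p_1+p_2)/2$. By \eqref{eq:adm} and \eqref{eq:N}, the numbers $t,p_1,p_2,N_1(p),N_2(p)$ are within $O(\lambda/\sqrt n)$ of each other. By \eqref{eq:mod} and \eqref{eq:a}, the functions $\DD$, $\sqrt n\,d$ and $\sqrt n\,a$ vary by $O(\rho)$ over such distances. Thus $N_1(p)\approx t+d(t)$ and $N_2(p)\approx t-d(t)$. Writing $N_j=N_j(p)$, one obtains
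\begin{equation}\label{eq:shift}
\begin{aligned}
N_1+a(N_1)&\approx p_1+d(t),&\qquad N_1-a(N_1)&\approx p_2+d(t),\\
N_2+a(N_2)&\approx p_1-d(t),& N_2-a(N_2)&\approx p_2-d(t).
\end{aligned}
\end{equation}

Take points as in \eqref{eq:quad} and let $(x,y)=\tau(u,v)$. Then \eqref{eq:shift} yields
\begin{equation}\label{eq:four}
p_1\approx x-d(x),\quad q_1\approx x+d(x),\quad p_2'\approx y-d(y),\quad q_2'\approx y+d(y).
\end{equation}
The first two terms on the right of \eqref{eq:exact} differ by exactly $A(p,q')-A(q,p')$. By \eqref{eq:adm} and the antisymmetry of $A$,
\[
|A(p,q')-A(q,p')|\le\lambda|p-q|^{1/2}+\lambda|p'-q'|^{1/2}=O(\rho).
\]
The last four terms of \eqref{eq:exact} sum to $2\cA\DD(x,y)+O(\rho)$. Hence, by \eqref{eq:mod} and \eqref{eq:four},
\begin{equation}\label{eq:compare}
\bS_\gamma(u,v)=\sqrt n\{\hC(p_1,q_2')-\hC(q_1,p_2')\}+\cA\DD(x,y)+O(\rho)=\bS_*(x,y)+O(\rho).
\end{equation}
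The value of $\bS_\gamma$ is unchanged when its arguments are rounded down to $\cI$. By \eqref{eq:lip}, the estimate extends from $\cI^2$ to $[0,1]^2$. This proves the first assertion.

\paragraph{Step 5: smoothing almost commutes with $\tau$.}
Let $m$ be finite. The increment $\xi(u+a(u))-\xi(u)$ has mean $a(u)$ and variance at most $|a(u)|/m$. Together with \eqref{eq:a}, this gives
\begin{align*}
\sqrt n\,\EE\big|\xi(u)+a(\xi(u))-\xi(u+a(u))\big|
&\le K\lambda\,\EE|\xi(u)-u|^{1/2}+(n|a(u)|/m)^{1/2}\\
&\le K\lambda m^{-1/4}+(\omega\sqrt n/m)^{1/2}.
\end{align*}
The same holds with $(\zeta,-a)$ in place of $(\xi,a)$. By \eqref{eq:lip} and \eqref{eq:bern}, $\|B_m(\bS_*\circ\tau)-(B_m\bS_*)\circ\tau\|_\infty\le K\eta$. Since $B_m$ is a contraction, Step~4 now gives
\begin{equation}\label{eq:comm}
\|B_m\bS_\gamma-(B_m\bS_*)\circ\tau\|_\infty\le K\eta .
\end{equation}
For $m=\infty$ this is Step~4 itself.

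\paragraph{Step 6: the three statistics.}
Case T follows from \eqref{eq:comm}, because $\tau$ is onto. In case R, composition with $\tau$ changes the $L^2$ norm of $B_m\bS_*$ by at most $K\lambda n^{-1/4}\|B_m\bS_*\|_\infty\le K\rho$.

In case S, let $p$ and $q$ be the points of $\gamma$ reached when $X_i$ and $Y_i$ are appended, so that $p_1=\hU_i$ and $q_2=\hV_i$. After the exchanges, pair $i$ has normalized ranks $(N_1(p),N_2(q))$ if $\eps_i=1$, and $(N_1(q),N_2(p))$ if $\eps_i=-1$. Since $|B_m\bS_\gamma|$ is symmetric, the latter point may be replaced by $(N_2(p),N_1(q))$. In either case, \eqref{eq:shift} shows that $\tau$ maps the point to within $O(\rho/\sqrt n)$ of $z_i$. The assertion follows from \eqref{eq:comm}, the bound \eqref{eq:lip} for $B_m\bS_*$, and Minkowski's inequality. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof uses copulas with stripes of period $\ell\asymp n^{-1/2}$, aligned with the Bernstein grid. Shifting one margin by a full period cannot be detected with certainty. It nevertheless moves the stripes of the merged sample by half a period, and this changes the law of the replicates.

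\paragraph{Step 1: construction.}
Pass to a subsequence on which $m\le c\sqrt n$, and set $\ell=1/(m\lceil\sqrt n/m\rceil)$. Every $k/m$ is a multiple of $\ell$, and $(1+c)^{-1}\le\sqrt n\,\ell\le1$. Fix the following smooth functions:
\begin{itemize}
\item $Q$, of period one, with $Q'=1$ on $[-1/8,1/8]$ and $Q'=0$ on $[3/8,5/8]$;
\item $g\not\equiv0$ on $\mathbb R^2$, supported in $(1/4,3/4)^2$, with $\sup|Q'|\cdot\sup|\partial_2g|\le1/8$;
\item $\chi$ on $\mathbb R$, supported in $(0,1)$ and equal to one on $[1/8,7/8]$.
\end{itemize}
A small $s\in(0,1)$ will be chosen at the end. Constants in $O(\cdot)$ may now depend on all these choices. Define
\[
C_n(u,v)=\frac{uv}s+\ell\,Q(u/\ell)\,g(u/s,v/s)+\ell\,Q(v/\ell)\,g(v/s,u/s)\quad\text{on }[0,s]^2,
\]
and $C_n(u,v)=\min(u,v)$ elsewhere. On $[0,s]^2$ its density is
\begin{equation}\label{eq:dens}
s^{-1}\big\{1+Q'(u/\ell)\,\partial_2g(u/s,v/s)+Q'(v/\ell)\,\partial_2g(v/s,u/s)\big\}+O(\ell),
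\end{equation}
which is at least $1/(2s)$ for large $n$. So $C_n$ is a symmetric copula.

Let $\varphi(v)=v+\ell\chi(v/s)$. For large $n$ this is an increasing bijection of $[0,1]$, equal to the identity on $[s,1]$. Let $Z=(U_i,V_i)_{i\le n}$ be a sample from $C_n$, and put $Z'=(U_i,\varphi(V_i))_{i\le n}$.

\paragraph{Step 2: reduction.}
Near $[s/4,3s/4]$ the map $\varphi$ is a shift by one period, and $\varphi'=1+O(\ell)$ everywhere. By \eqref{eq:dens}, the law of $(U_1,\varphi(V_1))$ has density $1+O(\ell)$ with respect to that of $(U_1,V_1)$. The likelihood ratio of $Z'$ with respect to $Z$ therefore has second moment $\{1+O(\ell^2)\}^n=O(1)$. By the Cauchy--Schwarz inequality, the laws of $Z'$ are contiguous to those of $Z$.

Write $\Pi(z)$ for the randomization P-value obtained by exchanging the entries of a sample $z$ as they stand. Both $Z$ and $Z'$ satisfy $\mathscr H_0$, and for both the known-margin P-value is $\Pi(Z)$. If the theorem were false, then
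\[
\widehat\pi_n(Z)-\Pi(Z)=o_P(1),\qquad \widehat\pi_n(Z')-\Pi(Z)=o_P(1).
\]
By contiguity, the first relation gives $\widehat\pi_n(Z')-\Pi(Z')=o_P(1)$. Since $\Pi$ is bounded, it would follow that $\EE\Pi(Z)-\EE\Pi(Z')\to0$.

The two samples have the same ranks, and hence the same $W$. Each indicator in $\Pi(Z)$ has mean at least $1/2$, by exchangeability. Let $W'$ be the statistic computed from $Z'$ after the exchanges $\eps^{(1)}$. As $H/(H+1)\ge1/2$, it suffices to prove that
\begin{equation}\label{eq:goal}
\limsup_n\PP(W'+\kappa\vartheta_1\ge W+\kappa\vartheta_0)<1/2 .
\end{equation}

\paragraph{Step 3: the two copulas.}
After the random exchanges, $Z'$ is an independent sample from a symmetric law with common margin $\psi=(\mathrm{id}+\varphi^{-1})/2$. With $e=\psi^{-1}-\mathrm{id}$, its copula is
\[
C_n'(u,v)=\tfrac12\big\{C_n(u+e(u),v-e(v))+C_n(u-e(u),v+e(v))\big\}.
\]
Here $e$ and $e'$ are $O(\ell)$, $e=0$ on $[s,1]$, and $e=\ell/2$ on $[s/5,4s/5]$ for large $n$. Put $b(v)=\min(v/s,1)$. Uniformly in $0<u<s$ and $0\le v\le1$,
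\begin{equation}\label{eq:der}
\begin{aligned}
\partial_1C_n(u,v)&=b(v)+Q'(u/\ell)\,g(u/s,v/s)+O(\ell),\\
\partial_1C_n'(u,v)&=b(v)+Q'(u/\ell+1/2)\,g(u/s,v/s)+O(\ell).
\end{aligned}
\end{equation}
When $u$ is within $\ell/8$ of some $k/m$, the factor multiplying $g$ equals $\sigma=1$ for $C_n$ and $\sigma=0$ for $C_n'$.

\paragraph{Step 4: expansion on the Bernstein grid.}
Consider either of the two samples on its uniform scale. Denote its copula by $\widetilde C$ and its empirical process by $\GG_n$. Let $x(u),y(u)$ be its marginal order statistics of index $\lfloor nu\rfloor$, taken to be zero for index zero.

Quadrants form a Vapnik--Chervonenkis class and the margins are uniform. So $\GG_n$ is bounded in probability and asymptotically equicontinuous, uniformly in the copula \citep[Theorem~2.8.3]{VW}. Since $\lfloor nu\rfloor/n=x(u)+n^{-1/2}\GG_n(x(u),1)$, and similarly for $y$, the following hold uniformly:
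\[
\sqrt n\{x(u)-u\}=-\GG_n(u,1)+o_P(1),\qquad \sqrt n\{y(u)-u\}=-\GG_n(1,u)+o_P(1),
\]
\begin{equation}\label{eq:exp0}
\bS_n(u,v)=\cA\GG_n(u,v)+\sqrt n\{\widetilde C(x(u),y(v))-\widetilde C(y(u),x(v))\}+o_P(1).
\end{equation}
The last line uses the symmetry of $\widetilde C$. With $\delta_n(u)=\cA\GG_n(u,1)$, one has $\sqrt n\{y(u)-x(u)\}=\delta_n(u)+o_P(1)$.

Let $E_n$ be the event that, in both samples, $|x(u)-u|$ and $|y(u)-u|$ are at most $\ell/8$ for all $u\le s$. Since $\sqrt n\,\ell\ge(1+c)^{-1}$ and a Brownian bridge is continuous at zero, $\limsup_n\PP(E_n^c)\le r(s)$ for a function $r$ with $r(s)\to0$ as $s\to0$.

Let $u,v$ be multiples of $1/m$, and change one coordinate at a time in \eqref{eq:exp0}. If that coordinate is at most $s-n^{-1/4}$, then on $E_n$ formula \eqref{eq:der}, or its transpose, applies with the constant factor $\sigma$. Otherwise $\delta_n$ is uniformly $o_P(1)$ there, because it vanishes on $[s,1]$. The increment is then negligible, since copulas are Lipschitz. Therefore, on $E_n$ and uniformly on the grid,
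\begin{equation}\label{eq:exp}
\begin{split}
\bS_n(u,v)={}&\cA\GG_n(u,v)-\{b(v)+\sigma g(u/s,v/s)\}\delta_n(u)\\
&+\{b(u)+\sigma g(v/s,u/s)\}\delta_n(v)+o_P(1).
\end{split}
\end{equation}
The leading expression vanishes outside $[0,s]^2$.

\paragraph{Step 5: the limits.}
Let $\mathbb B$ be the image under $\cA$ of a Brownian bridge for the independence copula. The processes $\cA\GG_n$ of the two samples are asymptotically tight, and they are uncorrelated because of the random signs. The copulas $C_n$ and $C_n'$ have the same limit, which equals $uv/s$ on $[0,s]^2$. By the Lindeberg theorem, the two processes converge jointly to independent copies of $\sqrt s\,\mathbb B(b(u),b(v))$. Put
\[
\delta(u)=\mathbb B(u,1),\quad G(u,v)=\mathbb B(u,v)-v\delta(u)+u\delta(v),\quad M(u,v)=g(v,u)\delta(v)-g(u,v)\delta(u).
\]
For independent uniform $U,V$, the product $\{\II(U\le u)-u\}\{\II(V\le v)-v\}$ is orthogonal to all functions of one coordinate. Hence $G$ is independent of $\delta$, and so of $M$. Neither $G$ nor $M$ is almost surely zero.

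The operator $B_m$ uses only grid values, and $m\to\infty$. By \eqref{eq:exp} and the argument of Appendix~\ref{app:limit}, the pair $(W,W')$ agrees on $E_n$, up to $o_P(1)$, with a pair that converges weakly to
\[
k_s\,(\|G+M\|,\ \|G'\|).
\]
Here $G'$ is a copy of $G$ independent of $(G,M)$, and $k_s>0$ is a scale factor. The norm is $\|\cdot\|_2$ in cases R and S, and $\|\cdot\|_\infty$ in case T. The left side of \eqref{eq:goal} is thus at most $p_0+r(s)$, where $p_0=\PP(\|G'\|\ge\|G+M\|)$ does not depend on $s$.

Anderson's inequality states that translating a symmetric convex set cannot increase its centred Gaussian measure \citep{Bogachev}. So $\|G+M\|$ is stochastically at least as large as $\|G\|$. Their laws differ, because $M$ is symmetric, independent of $G$ and of unbounded norm:
\[
\EE\|G+M\|=\tfrac12\EE(\|G+M\|+\|G-M\|)\ge\EE\max(\|G\|,\|M\|)>\EE\|G\| .
\]
By (G), the distribution function $\Psi_0$ of $\|G\|$ is continuous and strictly increasing on $[0,\infty)$. Therefore $p_0=1-\EE\Psi_0(\|G+M\|)<1/2$. Choosing $s$ with $r(s)<1/2-p_0$ proves \eqref{eq:goal}. \qed

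\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Part (i) does not involve $\beta$, so $1/n\le\beta\to0$ may be assumed throughout. Then $\rho\to0$.

Exchanging $U_i$ and $V_i$ changes the sign of $f_i$ and preserves the law of the sample. Hence $\ZZ_n^\eps=n^{-1/2}\sum_i\eps_if_i$ has the same law for every $\eps$, and is asymptotically tight and equicontinuous. The processes corresponding to $(1,\dots,1),\eps^{(1)},\dots,\eps^{(H)}$ are uncorrelated. By the multivariate central limit theorem, they converge jointly to independent copies of $\bS_C$.

Applying \eqref{eq:lin} to the exchanged sample gives $\|\bS_{\gamma_0}^\eps-\ZZ_n^\eps\|_\infty=o_P(1)$. With probability tending to one, $\gamma_0\in\Gamma$ and $\eps\in\cE$. The maps $\tau_\gamma$ are bijections that tend to the identity uniformly in $\gamma$. Proposition~\ref{prop:key}, applied first to $\gamma_0$ and then to all $\gamma\in\Gamma$, therefore gives
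\begin{equation}\label{eq:all}
\|\bS_*^\eps-\ZZ_n^\eps\|_\infty+\max_{\gamma\in\Gamma}\|\bS_\gamma^\eps-\ZZ_n^\eps\|_\infty=o_P(1).
\end{equation}

In case S, all evaluation points lie, up to transposition, within $O(\lambda/\sqrt n)$ of $(\hU_i,\hV_i)$. The process $|B_m\ZZ_n^\eps|$ is symmetric and asymptotically equicontinuous. So in all three cases $W_*$, $\max_{\gamma\in\Gamma}W_\gamma$ and $\min_{\gamma\in\Gamma}W_\gamma$ equal, up to $o_P(1)$, the $L^2(du\,dv)$, $L^2(d\hC)$ or supremum norm of $B_m\ZZ_n^\eps$. The argument of Appendix~\ref{app:limit} now proves (i). It gives the same joint limit when $W_*$ is replaced by this maximum or minimum.

For (ii), the argument of \citet{Hoeffding} is used. Let $w$ be any of these three functions, and let $\Psi_n$ be the conditional distribution function of $w(\eps^{(1)})+\kappa\vartheta_1$ given the data. The joint limit with $H=2$ shows that $\EE\Psi_n(t)\to\Psi(t)$ and $\EE\Psi_n(t)^2\to\Psi(t)^2$. Hence $\Psi_n\to\Psi$ in probability, uniformly because $\Psi$ is continuous. As $H\to\infty$, the same holds for the empirical distribution function of the conditionally independent replicates. Thus $\pi[w]=1-\Psi(W)+o_P(1)$.

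When $\Gamma\ne\emptyset$, the number $\bar\pi-\beta$ lies between $\pi[\min_\gamma W_\gamma]$ and $\pi[\max_\gamma W_\gamma]$. This proves (ii) under the null distribution. Convergence in probability to zero is preserved under contiguous alternatives. \qed

\section{Proof of Proposition~\ref{prop:power}}\label{app:power}

Two points of a path are ordered coordinatewise. By \eqref{eq:N} and \eqref{eq:quad}, both $|p-q|$ and $|p'-q'|$ are therefore at most $4\|\DD\|_\infty/\sqrt n$. Since $\hC$ is $1$-Lipschitz on $\cI^2$, formula \eqref{eq:exact} gives $\|\bS_\gamma^\eps\|_\infty\le6\|\DD\|_\infty$ for every path and all signs. From \eqref{eq:star}, $\|\bS_*^\eps\|_\infty\le6\|\DD\|_\infty+2$. So every replicate, including its tie-break, is at most $6\|\DD\|_\infty+3$.

If either P-value exceeds $\alpha$, this bound is at least $W$ for more than $(H+1)\alpha/2$ of the sign vectors. By Markov's inequality, each probability in the proposition is at most
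\begin{equation}\label{eq:markov}
\frac2\alpha\,\PP(6\|\DD\|_\infty+3\ge W).
\end{equation}

The maximal inequality for Vapnik--Chervonenkis classes gives $\EE\|\DD\|_\infty+\EE\|\GG_n\|_\infty\le K$ \citep[Theorems~2.6.7 and~2.14.1]{VW}. Also, $\sqrt n\|\hC-C\|_\infty\le3\|\GG_n\|_\infty+2$, and \eqref{eq:bern} gives $\|B_mC-C\|_\infty\le m^{-1/2}$. In cases R and T it follows that
\[
W\ge\sqrt n(\theta-2/\sqrt m)-6\|\GG_n\|_\infty-4,
\]
and Markov's inequality applied to \eqref{eq:markov} yields the stated bound. In case S, $B_m\cA\hC\to\cA C$ and $\hC\to C$ uniformly in probability. Hence $W^2/n\to\int(\cA C)^2dC>0$ in probability, and \eqref{eq:markov} tends to zero. \qed

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

Fix $\eps$. For $u,v\in\cI$, let $\mathbb U(u,v)$ be the maximum of $\sqrt n\{J(p,q')-J(p',q)\}$ over the quadruples satisfying \eqref{eq:quad} for which $\{p,q,p',q',(1,1)\}$ is admissible. Each quadruple determines at most one $(u,v)$, so a single pass through the $(n+1)^8$ quadruples computes $\mathbb U$.

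If some $(u,v)$ has no such quadruple, then $\Gamma=\emptyset$; put $W_+(\eps)=0$. Otherwise extend $\mathbb U$ to $[0,1]^2$ by rounding its arguments down to $\cI$, and set
\[
\mathbb V=\max(B_m\mathbb U,\,B_m\mathbb U^\top,\,0).
\]
Let $W_+(\eps)$ be $\|\mathbb V\|_2$ in case R and $\|\mathbb V\|_\infty$ in case T. In case S, let it be $(n^{-1}\sum_iv_i^2)^{1/2}$, where $v_i$ is the maximum of $\mathbb V$ over the points of $\cI^2$ within $(\omega+\|\DD\|_\infty)/\sqrt n$ of $(\hU_i,\hV_i)$ in each coordinate. Define
\[
\pi^+=\beta+\pi[W_+].
\]

For $\gamma\in\Gamma$ one has $\bS_\gamma^\eps\le\mathbb U$, and antisymmetry gives $|B_m\bS_\gamma^\eps|\le\mathbb V$. By \eqref{eq:N}, the neighbourhood defining $v_i$ contains the normalized ranks of pair $i$ after the exchanges, or their transpose. Hence $W_\gamma\le W_+$ and $\pi^+\ge\bar\pi$.

Now assume the setting of Theorem~\ref{thm:smooth}(ii), and let $\eps\in\cE$ and $\gamma_0\in\Gamma$. For any quadruple in the maximum, put $x=u+(p_1-p_2)/2$ and $y=v-(p_1'-p_2')/2$. By \eqref{eq:adm} and \eqref{eq:N}, the coordinates of $p,q$ are within $O(\lambda/\sqrt n)$ of $u$, and those of $p',q'$ are within $O(\lambda/\sqrt n)$ of $v$. The second condition in \eqref{eq:adm}, with $(1,1)$ as the third point, then gives $p_1-p_2\approx q_1-q_2$ and $p_1'-p_2'\approx q_1'-q_2'$.

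Thus \eqref{eq:four} holds, and the calculation in \eqref{eq:compare} shows that the value of the quadruple is $\bS_*^\eps(x,y)+O(\rho)$. Projecting $(x,y)$ onto $[0,1]^2$ does not change $\bS_*^\eps(x,y)$. By \eqref{eq:all} and equicontinuity, $\|\mathbb U-\ZZ_n^\eps\|_\infty=o_P(1)$. Consequently $\mathbb V=|B_m\ZZ_n^\eps|+o_P(1)$ uniformly, and $W_+=W_*+o_P(1)$. The proof of Theorem~\ref{thm:smooth}(ii) now applies with $w=W_+$. \qed

\end{document}
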